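# MINIMAX ESTIMATION AND GLOBAL INFERENCE FOR THE VARIANCE FUNCTION OF A SCALAR DIFFUSION WITH NONIGNORABLY MISSING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a stationary reflected diffusion on $[0,1]$, sampled at a fixed time step, when each value is recorded with an unknown probability $\pi$ that depends on the value itself. We require $\pi$ to be bounded away from zero on a known interval. It may be discontinuous there and zero elsewhere. Let the variance (squared volatility) function and the drift have known Hölder smoothness $s>1$ and $s-1$. In the interior of that interval, the minimax sup-norm rate for the variance function is shown to be $(\log n/n)^{s/(2s+5)}$, against $(\log n/n)^{s/(2s+3)}$ for an oracle who knows $\pi$. The drift keeps its complete-data rate. If $\pi$ has known Hölder smoothness $\gamma>s$ on the interval, the exponent becomes $\min\{s/(2s+3),\gamma/(2\gamma+5)\}$. Thus the oracle rate is attainable if and only if $\gamma\ge 5s/3$, and we give an estimator that is oracle-efficient when $\gamma>5s/3$. By undersmoothing, we also obtain a simultaneous confidence band whose coverage is asymptotically exact, uniformly over the model, without any smoothness of $\pi$.

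**Key words and phrases:** Low-frequency data, minimax rate, missing not at random, oracle efficiency, simultaneous confidence band, volatility.

## 1. Introduction

The variance function describes how the noise in a system changes with its state, and in time series it is often the main object of interest. Fan and Yao (1998) showed that it can be estimated from dependent data as well as if the mean were known. Wang et al. (2008) and Shen et al. (2020) found the minimax cost of an unknown mean in regression. For a scalar diffusion sampled at a fixed time step, Hansen, Scheinkman and Touzi (1998) identified the volatility by spectral methods, Gobet, Hoffmann and Reiß (2004) obtained the minimax rates, and Söhl and Trabs (2016) constructed confidence bands for the invariant density and the drift.

These works assume complete data. Cai and Wang (2023) considered independent pairs $(X_i,Y_i)$ in which $X_i$ is observed with probability $\pi(Y_i)$. For a parametric $\pi$ bounded away from zero, they constructed an oracle-efficient estimator of the variance function and a simultaneous confidence band (SCB). They asked whether their approach extends to time series.

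A new difficulty arises in that setting. In an autoregression $X_i=Y_{i-1}$, so a lost covariate is also a lost response. If the record at time $i$ survives with probability $\pi(Y_i)$, then the variable that drives selection is itself unobserved, and the data are not missing at random. Detection limits and sensors that fail at high readings are examples.

We consider the standard model of the low-frequency literature,
$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dB_t,\qquad Y_i=Z_{i\Delta},\tag{1.1}$$
where $Z$ is stationary and reflected at $0$ and $1$, and $\Delta>0$ is fixed and known. Given the path, the indicators $\delta_i$ are independent with
$$P(\delta_i=1\mid Z)=\pi(Y_i).\tag{1.2}$$
We observe $(\delta_i,\delta_iY_i)$ for $1\le i\le n+2$. The drift $b$, the instantaneous variance function $\sigma^2$ and the selection probability $\pi$ are all unknown.

Existing methods for nonignorable selection use an instrument; see Tang, Little and Raghunathan (2003) and d'Haultfoeuille (2010). The lagged value is one, since $\mathrm E\{\delta_i/\pi(Y_i)\mid Y_{i-1}\}=1$. However, this equation needs $\pi>0$ everywhere, and solving it means inverting an operator whose singular values decay like $e^{-cj^2}$. Among works on irregularly observed processes, Chorowski and Trabs (2016) allow random sampling times that are independent of the path, and Duffie and Glynn (2004) allow state-dependent sampling in parametric models. Aue, Hörmann and Ofner (2026) study outcome-dependent dropout for Gauss–Markov processes. We know of no minimax rates or bands for (1.1)–(1.2).

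We show that polynomial rates are possible, and we determine them. The table lists the exponent of $\log n/n$ in the minimax sup-norm rate. It refers to the interior of an interval on which $\pi$ is bounded below, under the Hölder conditions of Section 2.

| Information about $\pi$ on the interval | Variance function | Drift |
|---|---|---|
| known, or no data missing | $s/(2s+3)$ | $(s-1)/(2s+3)$ |
| smoothness $\gamma\ge 5s/3$ | $s/(2s+3)$ | $(s-1)/(2s+3)$ |
| smoothness $s<\gamma<5s/3$ | $\gamma/(2\gamma+5)$ | $(s-1)/(2s+3)$ |
| smoothness $\gamma\le s$, or none | $s/(2s+5)$ | $(s-1)/(2s+3)$ |

The complete-data exponents are those found by Gobet, Hoffmann and Reiß (2004) for $L^2$ loss. Our feasible estimators use no inverse probability weights. They rest on the fact that the regression of a future *masked* observation on the present state solves the backward Kolmogorov equation, with $\pi$ entering only through the initial condition.

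Section 2 gives the estimators and the theorems. Section 3 decomposes the estimation error, Section 4 comments on implementation, and Section 5 concludes. The remaining proofs are in the Supplementary Material at the end.

## 2. Main Results

Write $a=\sigma^2/2$. Let $L=a\partial^2+b\partial$ be the generator, with Neumann boundary conditions, and let $P=e^{\Delta L}$. Let $\mu$ be the stationary density, let $c_k(x,y)\mu(y)$ be the $k$-step transition density, and put $\nu=\pi\mu$. For $r>0$, $\|f\|_{C^r}$ is the maximum of the sup-norms of the derivatives of order less than $r$ and the $(r-\lceil r\rceil+1)$-Hölder constant of the last of them.

Fix $s>1$, $\gamma\ge0$ and $A>1$. Fix nondegenerate compact intervals $\mathcal W\subset(0,1)$ and $\mathcal I\subset\operatorname{int}\mathcal W$. We use the following conditions.

**(A1)** *$\|a\|_{C^s}\le A$, $\|b\|_{C^{s-1}}\le A$ and $a\ge1/A$ on $[0,1]$.*

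**(A2)** *The function $\pi:[0,1]\to[0,1]$ is measurable, and $\pi\ge1/A$ on $\mathcal W$.*

**(A3)** *$\|\pi\|_{C^\gamma(\mathcal W)}\le A$. For $\gamma=0$ this condition is void.*

Constants $c,C>0$ do not depend on $n$ or on $(\sigma,b,\pi)$, and all $O_p$ and $o_p$ statements are uniform over the stated class. Write $\|\cdot\|_{\mathcal I}$ for the sup-norm on $\mathcal I$, and set
$$\ell_n=\frac{\log n}n,\qquad h=\ell_n^{1/(2s+3)},\qquad \bar s=\max(s,\gamma),\qquad D=\lceil\bar s\rceil+1.$$
The estimators discard values outside $\mathcal W$. In describing and analysing them, we therefore take $\pi=0$ there.

Let $\psi=(\psi_1,\psi_2,\psi_3)^T$ consist of the indicators of the three consecutive thirds of $\mathcal W$. Define
$$R_i=\delta_{i+2}\psi(Y_{i+2}),\qquad v=P^2(\pi\psi),\qquad w=Lv.$$
The vector $R_i$ is always observed, and
$$\mathrm E(R_i\mid Y_j,\delta_j,\ j\le i)=v(Y_i).\tag{2.1}$$
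Hence regressing $R_i$ on the recorded $Y_i$ estimates $v$ without selection bias. Lemma S2 shows that the $3\times2$ matrix $(v'(x),w(x))$ has rank two. Let $d_0(x)^T$ and $d_1(x)^T$ be the rows of its pseudoinverse. Since $av''+bv'=w$,
$$T:=2/\sigma^2=d_1^Tv'',\qquad b=-a\,d_0^Tv''.\tag{2.2}$$
The difficult quantity is $w$, which is a time derivative, although time is observed only in steps of $\Delta$.

**Local fits.** Let $K$ be the quartic kernel, $K_h(u)=K(u/h)/h$ and $U(u)=(1,u,\dots,u^D)^T$. For $x\in\mathcal W$ put
$$\hat G(x)=\frac1n\sum_{i=1}^n\delta_iK_h(Y_i-x)\,(UU^T)\Big(\frac{Y_i-x}h\Big),$$
$$\{W_q^h(x,y)\}_{q=0}^D=\hat G(x)^{-1}U\Big(\frac{y-x}h\Big)K_h(y-x),\qquad \beta_q^h[R](x)=\frac1n\sum_{i=1}^n\delta_iW_q^h(x,Y_i)R_i.$$
For a function $f$, $\beta_q^h[f]$ is defined with $f(Y_i)$ in place of $R_i$. A superscript $H$ denotes the same construction with a second bandwidth $H$. The pilot estimators of $v,v',v''$ are
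$$\hat v=\beta_0^h[R],\qquad \hat v'=h^{-1}\beta_1^h[R],\qquad \hat v''=2h^{-2}\beta_2^h[R].$$

**The time derivative.** A recorded pair at lag $k$ has subdensity $\nu(x)c_k(x,y)\nu(y)$, so $c_k$ can be estimated without knowing $\pi$. This is the invariance of pair correlations under thinning used by Baddeley, Møller and Waagepetersen (2000). For $k=1,2$, let $\hat C_k$ be the integral operator on $L^2(\mathcal W)$ with kernel
$$\hat c_k(x,y)=\frac1n\sum_{i=1}^n\delta_i\delta_{i+k}W_0^h(x,Y_i)W_0^h(y,Y_{i+k}).$$
With $\rho=h^{s+1/2}$, define, coordinate by coordinate,
$$\hat f_\tau=\operatorname*{argmin}_{f\in L^2(\mathcal W)}\ \big\|\{\tau\hat C_2+(1-\tau)\hat C_1\}f-\hat v\big\|_{L^2(\mathcal W)}^2+\rho^2\|f\|_{L^2(\mathcal W)}^2,$$
$$\hat w=\Delta^{-1}(\hat C_2-\hat C_1)\int_0^1\hat f_\tau\,d\tau.\tag{2.3}$$
Comparing lagged moment operators to remove an unknown observation mechanism is also the idea behind spectral learning of hidden Markov models (Hsu, Kakade and Zhang (2012)).

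**The basic estimator.** Obtain $\hat d_0,\hat d_1$ from $(\hat v',\hat w)$, and set
$$\hat T=2H^{-2}\hat d_1^T\beta_2^H[R],\qquad \hat\sigma^2=2/\hat T,\qquad \hat b=-\hat d_0^T\hat v''/\hat T.\tag{2.4}$$

**The refined and oracle estimators.** Let $K^*$ be a compactly supported Lipschitz kernel of order $\lceil s\rceil$, and let $h_0=\ell_n^{1/(2s+1)}$. Put $\hat\nu(x)=n^{-1}\sum_i\delta_iK^*_{h_0}(Y_i-x)$. Define
$$\Gamma_x(r,z)=\{d_0(x)^Tv'(r)\}\{d_1(x)^Tw(z)\}-\{d_1(x)^Tv'(r)\}\{d_0(x)^Tw(z)\},$$
and let $\hat\Gamma_x$ be its plug-in version. For $0\le p\le D-2$, put
$$F_p(y)=H^{-2}\int_x^y\!\!\int_x^r\hat\Gamma_x(r,z)\frac{\hat\nu(z)}{\hat\nu(x)}\Big(\frac{z-x}H\Big)^p\,dz\,dr.$$
Solve the linear system
$$\sum_{p=0}^{D-2}\theta_p\,\beta_q^H[F_p](x)=H^{-2}\hat d_1(x)^T\beta_q^H[R](x),\qquad 2\le q\le D,\tag{2.5}$$
and set $\check\sigma^2(x)=2/\theta_0$.

The infeasible estimator $\tilde\sigma^2$ is defined in the same way, with $\hat\nu$ replaced by the Horvitz–Thompson estimator
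$$\tilde\mu(x)=n^{-1}\sum_{i=1}^n\frac{\delta_i}{\pi(Y_i)}K^*_{h_0}(Y_i-x).$$
Any estimator is set to zero where an inverse fails to exist. We begin with the oracle benchmark.

**Theorem 1.** *Under* (A1)–(A2), *if $H\to0$ and $H\ge h^{3/5}$, then*
$$\|\tilde\sigma^2-\sigma^2\|_{\mathcal I}=O_p\big(\ell_n^{s/(2s+3)}\big).$$
*Conversely, for large $n$, all estimators $\bar\sigma^2,\bar b$ based on the complete sample satisfy*
$$\sup_{\rm(A1)}P\big(\|\bar\sigma^2-\sigma^2\|_{\mathcal I}\ge c\ell_n^{s/(2s+3)}\big)\ge\tfrac12,\qquad 
\sup_{\rm(A1)}P\big(\|\bar b-b\|_{\mathcal I}\ge c\ell_n^{(s-1)/(2s+3)}\big)\ge\tfrac12 .$$

The next two theorems determine the cost of not knowing $\pi$.

**Theorem 2.** (a) *Under* (A1)–(A2), *with $H=\ell_n^{1/(2s+5)}$,*
$$\|\hat\sigma^2-\sigma^2\|_{\mathcal I}=O_p\big(\ell_n^{s/(2s+5)}\big),\qquad\|\hat b-b\|_{\mathcal I}=O_p\big(\ell_n^{(s-1)/(2s+3)}\big).$$
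(b) *Under* (A1)–(A3) *with $\gamma>s$, and with $H=\ell_n^{1/(2\gamma+5)}$,*
$$\|\check\sigma^2-\sigma^2\|_{\mathcal I}=O_p\big(\ell_n^{s/(2s+3)}+\ell_n^{\gamma/(2\gamma+5)}\big).$$
(c) *If in addition $\gamma>5s/3$, then $\check\sigma^2$ is oracle-efficient: with the same $H$ in both estimators,*
$$\|\check\sigma^2-\tilde\sigma^2\|_{\mathcal I}=o_p\big(\ell_n^{s/(2s+3)}\big).$$

**Theorem 3.** *For every $\gamma\ge0$ and large $n$, every estimator $\bar\sigma^2$ based on $(\delta_i,\delta_iY_i)_{i\le n+2}$ satisfies*
$$\sup_{\rm(A1)\text{–}(A3)}P\Big\{\|\bar\sigma^2-\sigma^2\|_{\mathcal I}\ge c\big(\ell_n^{s/(2s+3)}+\ell_n^{\bar s/(2\bar s+5)}\big)\Big\}\ge\tfrac12 .$$
*The bound with the second term alone holds even if it is known that $b=0$ and that $\pi\ge1/A$ on all of $[0,1]$.*

Since $\bar s/(2\bar s+5)\ge s/(2s+3)$ exactly when $\gamma\ge5s/3$, Theorems 1–3 establish the table in Section 1. For example, if exactly the values in $\mathcal W$ are recorded, as with two detection limits, the complete-data rates hold on $\mathcal I$.

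For the band, define
$$\hat e_i(x)=\frac{2\delta_i}{nH^2}W_2^H(x,Y_i)\,\hat d_1(x)^T\{R_i-\hat v(Y_i)\},\qquad \hat V(x)=\sum_{i=1}^n\hat e_i(x)^2.$$
Let $\zeta_i$ be independent standard normal variables, independent of the data. Let $\hat q_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|\hat V^{-1/2}\sum_i\zeta_i\hat e_i\|_{\mathcal I}$.

**Theorem 4.** *Let $nH^5/\log n\to\infty$ and $nH^{2s+5}\log n\to0$. For $\alpha\in(0,1)$, uniformly under* (A1)–(A2),
$$P\left\{\frac2{\hat T(x)+\hat q_{1-\alpha}\hat V(x)^{1/2}}\le\sigma^2(x)\le\frac2{\hat T(x)-\hat q_{1-\alpha}\hat V(x)^{1/2}}\ \text{ for all }x\in\mathcal I\right\}\to1-\alpha.$$
*The maximal width of this SCB is $O_p\{(\ell_n/H^5)^{1/2}\}$.*

## 3. Error Decomposition

In this section we derive the upper bounds in Theorems 1 and 2 from the following proposition, which is proved in Section S2.

**Proposition 1.** *Assume* (A1)–(A2), *and let $H\to0$ with $H^5\ge\ell_n$. With probability tending to one uniformly, the following hold.*

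(a) *For all $x\in\mathcal W$, all $q$ and all functions $f$,*
$$|\beta_q^H[f](x)|\le C\sup_{y\in\mathcal W,\,|y-x|\le H}|f(y)|,\qquad|\beta_q^H[R](x)-\beta_q^H[v](x)|\le C(\ell_n/H)^{1/2}.$$
*The same bounds hold with $h$ in place of $H$.*

(b) *On $\mathcal W$, the errors of $\hat v,\hat v',\hat v''$ are at most $Ch^{s+1},Ch^s,Ch^{s-1}$, respectively.*

(c) *On $\mathcal W$, the errors of $\hat w,\hat d_0,\hat d_1$ are at most $Ch^s$.*

(d) *Near $\mathcal I$, $|\tilde\mu-\mu|\le Ch_0^s$. If* (A3) *holds with $\gamma>s$, then also $|\hat\nu-\nu|\le Ch_0^s$ there.*

We work on this event. Put $S=a\mu$, so that $Lf=(Sf')'/\mu$. By Section S1, $\mu$ and $S$ are bounded in $C^s$ and bounded below, $v$ and $w$ are bounded in $C^{s+1}$, and $d_0,d_1$ are bounded on $\mathcal W$.

The bias of a second derivative of $v$ is in general of order $H^{s-1}$, which is too large. The following identity gains one order. We have
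$$S(r)v'(r)=S(x)v'(x)+\int_x^rw\mu.$$
Take the inner product with $\{d_0(x)^Tv'(r)\}d_1(x)-\{d_1(x)^Tv'(r)\}d_0(x)$, which is orthogonal to $v'(r)$, and integrate in $r$. This gives
$$d_1(x)^T\{v(y)-v(x)\}=\int_x^y\!\!\int_x^r\Gamma_x(r,z)\frac{\mu(z)}{S(x)}\,dz\,dr.\tag{3.1}$$
The integrand is bounded in $C^s$ and equals $T(x)$ at $r=z=x$.

For the basic estimator, write $\hat T-T=I_1+I_2+I_3$, where
$$I_1=2H^{-2}d_1^T(\beta_2^H[R]-\beta_2^H[v]),\qquad I_2=2H^{-2}d_1^T\beta_2^H[v]-T,$$
$$I_3=2H^{-2}(\hat d_1-d_1)^T\beta_2^H[R].$$
By Taylor's formula, (3.1) is a polynomial in $y-x$ of degree at most $D$, with quadratic coefficient $T(x)/2$, plus $O(|y-x|^{s+2})$. The local fit reproduces polynomials, so $I_2=O(H^s)$. Subtracting the tangent line of $v$ shows that $\beta_q^H[v]=O(H^2)$ for $q\ge2$, and hence $\beta_q^H[R]=O(H^2)$. Therefore
$$\|I_1\|_{\mathcal I}\le C(\ell_n/H^5)^{1/2},\qquad\|I_2\|_{\mathcal I}\le CH^s,\qquad\|I_3\|_{\mathcal I}\le Ch^s.\tag{3.2}$$
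This proves the first claim of Theorem 2(a). The second follows from (2.2) and Proposition 1, because $s/(2s+5)>(s-1)/(2s+3)$.

For the other two estimators, define, for $2\le q\le D$,
$$N_q(x)=H^{-2}\hat d_1(x)^T\beta_q^H[R](x)-H^{-2}\beta_q^H\Big[\int_x^{\,\cdot}\!\int_x^r\hat\Gamma_x(r,z)\frac{\mu(z)}{S(x)}\,dz\,dr\Big](x).$$
By (3.1) and Proposition 1,
$$N:=\max_q\|N_q\|_{\mathcal I}\le C\{h^s+(\ell_n/H^5)^{1/2}\}.\tag{3.3}$$
In the settings of Theorems 1 and 2(b), for $|y-x|\le H$,
$$F_p(y)=\frac{\{(y-x)/H\}^{p+2}}{(p+1)(p+2)}+O(H).$$
So the matrix in (2.5) is within $O(H)$ of a fixed invertible diagonal matrix whose first entry is $1/2$. Next,
$$\frac{\mu(z)}{S(x)}=\frac{\nu(z)}{\nu(x)}\cdot\frac{T(x)\pi(x)}{\pi(z)}=\frac{\mu(z)}{\mu(x)}\cdot T(x).$$

For $\check\sigma^2$, insert into (2.5) the Taylor coefficients of $T(x)\pi(x)/\pi(z)$ in powers of $(z-x)/H$. The residual in equation $q$ is $N_q+O(H^\gamma+h_0^s)$. For $\tilde\sigma^2$, insert $(T(x),0,\dots,0)$. The residual is $N_q+O(h_0^s)$. Consequently, uniformly on $\mathcal I$,
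$$2/\check\sigma^2-T=2N_2+O(HN+H^\gamma+h_0^s),\qquad 2/\tilde\sigma^2-T=2N_2+O(HN+h_0^s).\tag{3.4}$$

If $H\ge h^{3/5}$, then $N\le Ch^s$, which gives the upper bound in Theorem 1. If $H=\ell_n^{1/(2\gamma+5)}$, then $(\ell_n/H^5)^{1/2}=H^\gamma$, which gives Theorem 2(b). If also $\gamma>5s/3$, both remainders in (3.4) are $o(h^s)$. The leading terms agree, so Theorem 2(c) follows.

## 4. Implementation

The operators $\hat C_k$ have finite rank, so each $\hat f_\tau$ in (2.3) solves a finite-dimensional ridge regression. The other steps are local polynomial fits, small linear systems and numerical integrals. No eigenfunction or selection probability is estimated.

The estimator (2.4) and the SCB require $\Delta$, $s$ and $\mathcal W$, and one may take $\gamma=0$ for them. The choice $H=(n\log^2n)^{-1/(2s+5)}$ satisfies the conditions of Theorem 4. It gives a width within a logarithmic factor of the minimax estimation rate under (A1)–(A2). Rejecting when no horizontal line lies inside the SCB tests constant volatility at asymptotic level at most $\alpha$. Our results are asymptotic, and we have not studied finite-sample performance.

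## 5. Conclusion

In the model (1.1)–(1.2), the variance function can be recovered at a polynomial rate inside any interval on which the selection probability is bounded below. An arbitrary unknown $\pi$ raises the degree of ill-posedness from one to two. Smoothness of order $5s/3$ is exactly what removes this cost.

Some structure is needed in both the dynamics and the selection. A general autoregression includes independent observations, for which only $\pi\mu$ is identified. If selection may depend on both $Y_{i-1}=x$ and $Y_i=y$, take the selection probability $c/\{c_1(x,y)\mu(y)\}$ with $c$ small. The recorded values are then independent and uniform, whatever $\sigma$ and $b$ are. Unbounded state spaces, $\Delta\to0$ and adaptation to unknown smoothness are not treated here.

## Supplementary Material

### S1. Analytic preliminaries

Write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\|\cdot\|_{2,\mathcal W}$ for that of $L^2(\mathcal W)$. Since $S\propto\exp(\int_0^xb/a)$ and $\mu=S/a$, both functions are bounded in $C^s$ and bounded below.

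The operator $L$ is self-adjoint on $L^2(\mu)$. Its eigenvalues $-\lambda_j$ are simple, with orthonormal eigenfunctions $u_0=1,u_1,\dots$, and the min–max principle gives $cj^2\le\lambda_j\le Cj^2$. For $j\ge1$,
$$S(x)u_j'(x)=-\lambda_j\int_0^xu_j\mu.\tag{S.1}$$
This gives $|u_j|+|u_j'|\le Cj^2$ and, by iteration, $\|u_j\|_{C^{s+1}}\le Cj^C$. Hence
$$c_k(x,y)=\sum_{j\ge0}e^{-k\Delta\lambda_j}u_j(x)u_j(y)\tag{S.2}$$
is bounded in $C^{s+1}$, and so are $v$ and $w$. Also $|c_k-1|\le Ce^{-ck}$.

The first lemma is of a type known in control theory; see Jerison and Lebeau (1999) and Apraiz et al. (2014). We prove it to obtain uniform constants, adapting the complex-variable method of Alessandrini and Escauriaza (2008).

**Lemma S1.** *Under* (A1), *for every $\kappa\in(0,1)$ and $g\in L^2(\mu)$,*
$$\|Pg\|_\infty\le C_\kappa\|Pg\|_{2,\mathcal W}^\kappa\|g\|^{1-\kappa}.$$

*Proof.* Let $u=\sum_{j\le J}\alpha_ju_j$ with $\|u\|=1$ and $J\ge1$. We first show that
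$$\|u\|_{2,\mathcal W}\ge e^{-CJ}.\tag{S.3}$$
In the coordinate $\xi=\int_0^xa^{-1/2}$, we have $L=\partial_\xi^2+\tilde b\,\partial_\xi$ with $\tilde b$ bounded. Extend the $u_j$ to the line by even reflections, and $\tilde b$ by odd reflections. Put
$$\Phi(\xi,y)=\sum_{j\le J}\alpha_ju_j(\xi)\cosh(\lambda_j^{1/2}y),\qquad\Psi=\Phi_\xi-i\Phi_y.$$
Then $2\bar\partial\Psi=\Phi_{\xi\xi}+\Phi_{yy}=-\tilde b\,\Phi_\xi$, so $|\bar\partial\Psi|\le C|\Psi|$.

Take a fixed disc containing $\xi([0,1])$ in its concentric half. On this disc $|\Psi|\le e^{CJ}$. Let $\omega$ be the Cauchy transform over the disc of $\bar\partial\Psi/\Psi$, with the ratio set to zero where $\Psi=0$. Then $|\omega|\le C$ and $e^{-\omega}\Psi$ is holomorphic. On the real axis $\Psi=u_\xi$. The two-constants theorem in the disc slit along $\xi(\mathcal W)$ gives
$$\|u'\|_\infty\le e^{CJ}\big(\max_{\mathcal W}|u'|\big)^c.$$
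Since $\|u\|_{C^2}\le CJ^C$, interpolation gives $\max_{\mathcal W}|u'|\le CJ^C\|u\|_{2,\mathcal W}^{2/5}$. Together with $1\le\|u'\|_\infty+C\|u\|_{2,\mathcal W}$, this proves (S.3).

Now let $\|g\|=1$ and $\epsilon=\|Pg\|_{2,\mathcal W}$. The modes of $Pg$ above $J$ have total sup-norm at most $Ce^{-cJ^2}$. Applying (S.3) to the remaining modes yields
$$\|Pg\|_\infty\le Ce^{CJ}(\epsilon+e^{-cJ^2})\qquad\text{for all }J\ge1.$$
For small $\epsilon>0$, take $J=\lceil\{c^{-1}\log(1/\epsilon)\}^{1/2}\rceil$. The right side is then at most $C_\kappa\epsilon^\kappa$. For $\epsilon$ bounded below take $J=1$, and for $\epsilon=0$ let $J\to\infty$. ∎

**Lemma S2.** *Under* (A1)–(A2), *for $x\in\mathcal W$, the smallest singular value of $(v'(x),w(x))$ and the smallest eigenvalue of $\operatorname{Var}(R_i\mid Y_i=x)$ are at least $c$.*

*Proof.* We use the formula of Karlin and McGregor (1959). Start three independent copies of $Z$ at $x_1<x_2<x_3$. On $z_1<z_2<z_3$, the function $\det\{c_1(x_i,z_j)\}\prod_j\mu(z_j)$ is the subdensity of their positions at time $\Delta$ on the event that they have not met.

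This has two consequences. First, dividing by the Vandermonde determinant and letting all $x_i\to x$,
$$\Omega(z):=\det\{\partial_x^{i-1}c_1(x,z_j)\}_{i,j\le3}\ge0.$$
Second, for ordered interior points, $\det\{P(\pi\psi_l)(z_j)\}$ is at least $A^{-3}$ times the probability that copies started at the $z_j$ end in the respective thirds of $\mathcal W$ without meeting. This probability is positive, because the copies stay in three disjoint tubes with positive probability. By Andréief's identity,
$$\det(v,v',v'')(x)=\int_{z_1<z_2<z_3}\Omega(z)\det\{P(\pi\psi_l)(z_j)\}\prod_j\mu(z_j)\,dz_j.$$
Thus the determinant is positive unless $\Omega\equiv0$.

If $\Omega\equiv0$, the functions $\partial_x^ic_1(x,\cdot)$, $i=0,1,2$, are linearly dependent. By (S.2), some nonzero $(\alpha_0,\alpha_1,\alpha_2)$ then satisfies
$$\alpha_0u_j(x)+\alpha_1u_j'(x)+\alpha_2Lu_j(x)=0\qquad\text{for all }j.$$
Taking $j=0$ gives $\alpha_0=0$. By (S.1), the functional
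$$g\mapsto\alpha_1S(x)^{-1}\int_0^xg\mu+\alpha_2g(x)$$
vanishes on every $u_j$ with $j\ge1$. The eigenfunctions span a dense subspace of $C[0,1]$, so this functional is a multiple of $\int_0^1g\mu$. As $0<x<1$, this forces $\alpha_1=\alpha_2=0$, a contradiction. Hence $\det(v,v',w)=a\det(v,v',v'')>0$.

Given $Y_i=x$, the vector $R_i$ equals zero or one of the three unit vectors, each with positive probability. Its covariance matrix is therefore positive definite.

Finally, $(a,b)$ ranges over a compact subset of $C[0,1]^2$, and $\pi$ over a weak-* compact set. Each eigenpair is continuous in $(a,b)$, and the series for $v,v',w$ converge uniformly over the class. So these vectors are jointly continuous in $(x,a,b,\pi)$, and compactness makes both bounds uniform. ∎

### S2. Proof of Proposition 1

Since $|c_k-1|\le Ce^{-ck}$, the stationary Markov chain formed by three consecutive pairs $(Y_i,\delta_i)$ has uniformly bounded mixing time. Bernstein's inequality for such chains (Paulin (2015)) states that a centred function $f$ of the state, with $|f|\le M$ and variance at most $V$, satisfies
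$$P\Big(\Big|\sum_{i=1}^nf_i\Big|\ge z\Big)\le2\exp\Big(-\frac{cz^2}{nV+Mz}\Big).\tag{S.4}$$
All kernel averages below are Lipschitz in $x$ and $y$, with constants polynomial in $n$. A union bound over a grid of polynomial size therefore makes (S.4) uniform in these arguments.

*Parts* (a), (b) *and* (d). Since $c\le\nu\le C$ on $\mathcal W$, the eigenvalues of $G=\mathrm E\hat G$ lie in $[c,C]$. By (S.4) and (2.1), both $\hat G-G$ and
$$\frac1n\sum_i\delta_iK_h(Y_i-x)\,U\Big(\frac{Y_i-x}h\Big)\{R_i-v(Y_i)\}^T$$
are $O\{(\ell_n/h)^{1/2}\}$. The same holds for $H$, which proves (a). Part (b) follows from (a) and Taylor's formula, because $(\ell_n/h)^{1/2}=h^{s+1}$. In (d), the bias is $O(h_0^s)$, and (S.4) bounds the stochastic error by $C(\ell_n/h_0)^{1/2}=Ch_0^s$.

*Part* (c). Let $\bar W_q^h$ be the weights with $G$ in place of $\hat G$. They satisfy $\int\bar W_0^h(x,y)p(y)\nu(y)\,dy=p(x)$ for polynomials $p$ of degree at most $D$. The bivariate kernel summands have size and variance $O(h^{-2})$. Thus (S.4) gives, uniformly on $\mathcal W^2$,
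$$\hat c_k(x,y)=\iint\bar W_0^h(x,x')\bar W_0^h(y,y')\,c_k(x',y')\,\nu(x')\nu(y')\,dx'dy'+O\{(\ell_n/h^2)^{1/2}\}.$$
The integral equals $c_k(x,y)+O(h^{s+1})$, and $(\ell_n/h^2)^{1/2}=\rho$. Hence
$$\sup_{\mathcal W^2}|\hat c_k-c_k|+\sup_{\mathcal W}|\hat v-v|\le C\rho.\tag{S.5}$$
The rest of the argument is deterministic, and we treat one coordinate of $v$.

Define $\mathcal E:L^2(\mathcal W)\to L^2(\mu)$ by $\mathcal Ef=1_{\mathcal W}f/\mu$. Its adjoint is restriction to $\mathcal W$, and the operator with kernel $c_k$ is $C_k=\mathcal E^*P^k\mathcal E$. For $0\le\tau<1$, put
$$Q_\tau=\tau P+1-\tau,\qquad z_\tau=Q_\tau^{-1}P(\pi\psi),\qquad M_\tau=\tau C_2+(1-\tau)C_1.$$
The spectrum of $P$ lies in $[0,1]$. Hence $\|z_\tau\|\le1$, $\|Q_\tau\|\le1$ and $\|Q_\tau^{-1}\|\le(1-\tau)^{-1}$. The formula $\log z=\int_0^1(z-1)/(\tau z+1-\tau)\,d\tau$ and the relation $PQ_\tau z_\tau=v$ give
$$\Delta w=\int_0^1(P-1)Pz_\tau\,d\tau,\qquad M_\tau f-v=\mathcal E^*PQ_\tau(\mathcal Ef-z_\tau)\ \text{ on }\mathcal W.\tag{S.6}$$

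We first find an approximate solution of small norm. Put $\Lambda=\rho^{\kappa-1}$. By Lemma S1,
$$\|Pg\|\le C\Lambda\big(\|\mathcal E^*Pg\|_{2,\mathcal W}^2+\rho^2\|g\|^2\big)^{1/2}.$$
So the linear functional $(\mathcal E^*Pg,\rho g)\mapsto\langle z_\tau,Pg\rangle$ has norm at most $C\Lambda$. By the Riesz theorem,
$$Pz_\tau=P\mathcal Ef^\circ+\rho z^\circ,\qquad\|f^\circ\|_{2,\mathcal W}+\|z^\circ\|\le C\Lambda .$$
By (S.6), $\|M_\tau f^\circ-v\|_{2,\mathcal W}\le C\rho\Lambda$. Comparing the ridge criterion at $\hat f_\tau$ and at $f^\circ$, and using (S.5), we obtain
$$\|\hat f_\tau\|_{2,\mathcal W}\le C\Lambda,\qquad\|M_\tau\hat f_\tau-v\|_{2,\mathcal W}\le C\rho\Lambda .$$

Let $g_\tau=\mathcal E\hat f_\tau-z_\tau$, so that $\|g_\tau\|\le C\Lambda$. Lemma S1 applied to $Q_\tau g_\tau$ gives $\|PQ_\tau g_\tau\|\le C\Lambda\rho^\kappa$. Hence $\|Pg_\tau\|\le C\Lambda\rho^\kappa/(1-\tau)$. A second application, to $g_\tau$, gives
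$$\|Pg_\tau\|_\infty\le C\Lambda\rho^{\kappa^2}(1-\tau)^{-\kappa}.$$
This bound is integrable in $\tau$, and $P$ is a contraction in sup-norm. By (2.3), (S.5) and (S.6),
$$\sup_{\mathcal W}|\hat w-w|\le C\rho\Lambda+\frac2\Delta\int_0^1\|Pg_\tau\|_\infty\,d\tau\le C\rho^{\kappa^2+\kappa-1}.$$
Since $\rho=h^{s+1/2}$, this is at most $Ch^s$ for a fixed $\kappa$ close enough to one. The bounds for $\hat d_0$ and $\hat d_1$ follow from Lemma S2. ∎

### S3. Proofs of the lower bounds in Theorems 1 and 3

We perturb the model $S=\mu=1$. Its eigenfunctions are $1$ and $\sqrt2\cos(k_jx)$, where $k_j$ is the $j$th positive zero of the sine. Its kernel $c_1$, denoted by $c^\circ$, is smooth and bounded below.

Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$, a number $\pi_0\in(1/A,1)$ and a small $c_0>0$. For an interval $B=[x_B,x_B+r]\subset\mathcal I$, put $m(x)=\eta\,\phi\{(x-x_B)/r\}$. We use two families.

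- **Family I:** $\mu=1$ and $1/S=1+m'$, with $r=\ell_n^{1/(2s+3)}$ and $\eta=c_0r^{s+1}$.
- **Family II:** $S=1$, $\mu=1+m''$ and $\pi=\pi_0/\mu$, with $r=\ell_n^{1/(2\bar s+5)}$ and $\eta=c_0r^{\bar s+2}$.

Recall that $a=S/\mu$ and $b=S'/\mu$. For small $c_0$, both families satisfy (A1). Family II also satisfies (A2)–(A3), with $b=0$ and $\pi\ge1/A$ everywhere. In Family II, $\nu=\pi_0$, so the perturbation does not show in the marginal law of a recorded value. The constants $C$ below do not depend on $c_0$.

**Lemma S3.** *In both families, for large $n$,*
$$|c_1(x,y)-c^\circ(x,y)|\le C\eta\{1_B(x)+1_B(y)+r\}.$$

*Proof.* The terms with $j>\log n$ in (S.2) contribute $O(e^{-c\log^2n})=o(\eta r)$. Let $1\le j\le\log n$, and write $u=u_j$, $p=Su'$ and $k=\lambda_j^{1/2}$. Choose the sign so that $u(0)\ge0$. By the min–max principle, $|k-k_j|\le Cjr\le1$.

We remove the oscillating terms by correctors, as in homogenization. In Family I, put $\bar u=u-mp$ and $\bar p=p$. Then
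$$\bar u'=\bar p+k^2mu,\qquad\bar p'=-k^2\bar u-k^2mp.$$
In Family II, put $\bar u=u+k^2mu$ and $\bar p=p+k^2m'u-k^2mp$. Then
$$\bar u'=\bar p+2k^2mp,\qquad\bar p'=-k^2\bar u+k^4m(1+\mu)u.$$
In both cases the forcing terms have $L^1$ norm $O(j^C\eta r)$, and $\bar p(0)=\bar p(1)=0$. Variation of constants gives
$$u(x)=u(0)\cos kx+O[j^C\eta\{1_B(x)+r\}],\qquad u(0)\sin k=O(j^C\eta r).$$
The normalization of $u$ now reads
$$1=u(0)^2\int_0^1\cos^2(kx)\mu(x)\,dx+O(j^C\eta r).$$
Thus $u(0)\ge1/2$, and therefore $k=k_j+O(j^C\eta r)$. Two integrations by parts give $\int m''\cos^2(kx)\,dx=O(j^2\eta r)$, so $u(0)=\sqrt2+O(j^C\eta r)$. Summing in (S.2) proves the lemma. ∎

We next show that, in each family, the Kullback–Leibler divergence from the unperturbed model satisfies
$$\mathrm{KL}\le Cn\eta^2r=Cc_0^2\log n.\tag{S.7}$$
In Family I with complete data, the stationary law is unchanged. Each transition contributes at most $\iint(c_1-c^\circ)^2/c^\circ\le C\eta^2r$, which gives (S.7).

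In Family II the reference model has $\pi=\pi_0$. Extend the series in time, and reveal the first $n+2$ recorded values together with their times. These determine the data. Given a recorded value $x$, the next gap $k$ and the next recorded value $y$ have density
$$q(k,y\mid x)=\pi_0\int c_1(x,z_1)c_1(z_1,z_2)\cdots c_1(z_{k-1},y)\prod_{i<k}\{\mu(z_i)-\pi_0\}\,dz_i .$$
For $k=1$ this means $\pi_0c_1(x,y)$. The first record has the same form with the first factor replaced by one, and the argument below covers it as well.

By Lemma S3, $|\log(c_1/c^\circ)(x,y)|\le\chi(x)+\chi(y)$, where $\chi=C\eta(1_B+r)$. Moreover, uniformly in $x$ and $y$,
$$\int c^\circ(x,z)c^\circ(z,y)\,e^{\pm2\chi(z)}\{\mu(z)-\pi_0\}\,dz=\{1+O(\eta r)\}(1-\pi_0)\int c^\circ(x,z)c^\circ(z,y)\,dz .$$
Indeed, $\int\chi=O(\eta r)$, and the term containing $m''$ is $O(\eta r)$ after two integrations by parts. All factors in $q$ are positive, so we may apply this relation to $z_1,\dots,z_{k-1}$ in turn. With $q^\circ$ the reference density and $\Theta=\log(q/q^\circ)$, we obtain
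$$|\Theta|\le C\eta\{1_B(x)+1_B(y)+kr\}.$$
Since $\pi\ge1/A$, we also have $q(k,y\mid x)\le C(1-1/A)^k$. The conditional divergence of one step is therefore
$$\mathrm E(\Theta+e^{-\Theta}-1)\le\mathrm E(\Theta^2e^{|\Theta|})\le C\eta^2\{1_B(x)+r\}.$$
The bound on $q$ also shows that each recorded value has a bounded density, so it lies in $B$ with probability at most $Cr$. The chain rule gives (S.7).

Finally, take $M\ge c/r$ disjoint intervals $B$. In Family I, the resulting variance functions are pairwise at least $c\,c_0r^s$ apart on $\mathcal I$, and the drifts are at least $c\,c_0r^{s-1}$ apart. In Family II, the variance functions are at least $c\,c_0r^{\bar s}$ apart. For small $c_0$, (S.7) is at most $(\log M)/4$. By Fano's inequality, every rule for identifying $B$ has average error probability at least $3/4-\log2/\log M\ge1/2$.

Family I proves the lower bounds in Theorem 1. Masked data with constant $\pi$ can be generated from complete data, so it also gives the first term in Theorem 3. Family II gives the second term. ∎

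### S4. Proof of Theorem 4

We use three results on vectors in $\mathbb R^p$ whose coordinate variances lie in $[c,C]$.

(i) For $M$ independent, identically distributed centred vectors with coordinates bounded by $\Lambda\ge1$, the probabilities of rectangles under the normalized sum and under its Gaussian analogue differ by at most $C\{\Lambda^2\log^7(pM)/M\}^{1/6}$ (Chernozhukov, Chetverikov and Kato (2017), Proposition 2.1).

(ii) If two centred Gaussian vectors have covariances within $\epsilon$ entrywise, the Kolmogorov distance between their maxima is at most $C\epsilon^{1/3}\{1\vee\log(p/\epsilon)\}^{2/3}$ (Chernozhukov, Chetverikov and Kato (2013), Lemma 3.1).

(iii) The maximum of a centred Gaussian vector falls in an interval of length $\epsilon$ with probability at most $C\epsilon(\log p)^{1/2}$ (Chernozhukov, Chetverikov and Kato (2017), Lemma A.1).

*Linearization.* The bandwidth conditions imply $n^{-1/5}\le H\le n^{-1/(2s+5)}$ for large $n$. Consider the centred variable
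$$\delta_i\bar W_2^H(x,Y_i)\,d_1(x)^T\{R_i-v(Y_i)\}.$$
Its variance is of exact order $1/H$. The upper bound holds because $|\bar W_2^H|\le C/H$ on its support. The lower bound follows from Lemma S2, the bound $|d_1|\ge1/|w|$, and the Cauchy–Schwarz inequality applied to
$$\int\bar W_2^H(x,y)\{(y-x)/H\}^2\nu(y)\,dy=1.$$
Let $\varphi_i(x)$ be this variable divided by its standard deviation, and put $\Sigma(x,y)=\mathrm E\varphi_i(x)\varphi_i(y)$. Then
$$|\varphi_i(x)|\le CH^{-1/2}1\{|Y_i-x|\le H\}.$$

Put $\hat\varphi_i=n^{1/2}\hat e_i/\hat V^{1/2}$. With probability tending to one, each of $\hat G-G$, $\hat d_1-d_1$, $\hat v-v$ and $n^{-1}\sum_i\varphi_i(x)\varphi_i(y)-\Sigma(x,y)$ is uniformly $O(n^{-c})$, by Section S2 and (S.4). On this event, $\hat V$ is of exact order $(nH^5)^{-1}$, and
$$|\hat\varphi_i(x)-\varphi_i(x)|\le Cn^{-c}H^{-1/2}1\{|Y_i-x|\le H\}.$$
By (S.4) again, each window contains $O(nH)$ observations. Hence
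$$\sup_{x,y\in\mathcal I}\Big|n^{-1}\sum_i\hat\varphi_i(x)\hat\varphi_i(y)-\Sigma(x,y)\Big|=O_p(n^{-c}).\tag{S.8}$$

In $I_1/\hat V^{1/2}$, the matrix $\hat G^{-1}-G^{-1}$ multiplies a standardized sum of order $(\log n)^{1/2}$, so it contributes $O_p(n^{-c})$. The bandwidth conditions also give $(nH^5\log n)^{1/2}(H^s+h^s)\to0$. By (3.2),
$$\Big\|\frac{\hat T-T}{\hat V^{1/2}}-n^{-1/2}\sum_i\varphi_i\Big\|_{\mathcal I}=o_p\{(\log n)^{-1/2}\}.\tag{S.9}$$

*Gaussian approximation.* The functions $\varphi_i$ and, with probability tending to one, $\hat\varphi_i$ have Lipschitz constants polynomial in $n$. We may therefore replace $\mathcal I$ by a grid of polynomial size, at a cost of $O_p(n^{-1})$ in both the original and the multiplier supremum. Absolute values are handled by including both signs of each coordinate.

By (2.1), $\varphi_i(x)$ and $\varphi_j(y)$ are uncorrelated when $|i-j|\ge2$. When $|i-j|=1$, their covariance is $O(H)$, because $(Y_i,Y_{i+1})$ has a bounded density.

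Split the indices into alternating long and short blocks, of lengths $\lceil n^{1/4}\rceil$ and $\lceil\log^2n\rceil$. The chain is geometrically $\beta$-mixing. By the coupling lemma of Berbee (1979), the blocks of either kind can be replaced by independent copies outside an event of probability $O(ne^{-c\log^2n})$. The short blocks contribute $O_p(n^{-c})$ to the supremum of $n^{-1/2}\sum_i\varphi_i$, by Bernstein's inequality. The incomplete last block contributes $O(n^{-1/4}H^{-1/2})=O(n^{-c})$.

There are of order $n^{3/4}$ long blocks. Their normalized sums are bounded by $Cn^{1/8}H^{-1/2}$ and have covariance $\Sigma+O(H)$. The error in (i) thus tends to zero polynomially.

Let $\mathcal G_n$ be the maximal absolute value over the grid of a centred Gaussian vector with covariance $\Sigma$. By (i)–(iii) and (S.9), the Kolmogorov distance between $\|(\hat T-T)/\hat V^{1/2}\|_{\mathcal I}$ and $\mathcal G_n$ tends to zero. By (ii), (iii) and (S.8), the same holds in probability for the conditional law of the multiplier supremum. Since $\mathcal G_n$ has a continuous distribution,
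$$P\big\{\|(\hat T-T)/\hat V^{1/2}\|_{\mathcal I}\le\hat q_{1-\alpha}\big\}\to1-\alpha$$
uniformly. A Gaussian union bound gives $\hat q_{1-\alpha}=O_p\{(\log n)^{1/2}\}$, so
$$\|\hat q_{1-\alpha}\hat V^{1/2}\|_{\mathcal I}=O_p\{(\ell_n/H^5)^{1/2}\}=o_p(1).$$
As $T\ge1/A$, inverting the interval for $T=2/\sigma^2$ proves the theorem. ∎
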